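# Opportunistic Multichannel Access with Imperfect Observation: Tight Bounds on Region-by-Region Formulas for the Whittle Index

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Chen, Yu and Win describe the Whittle index of a Gilbert–Elliott channel with false alarms by cutting the belief space into regions, each with one rational formula. We determine how far this method can be taken for positively correlated channels with discounted reward. For each such channel with false alarm probability $0<\epsilon<1$, the least number of regions giving uniform error $\delta$ is $(C^*+o(1))\log^2(1/\delta)$. The constant is given by an integral and is the same for formulas of every fixed degree. For fixed $\epsilon\in(0,1)$, the worst case over channels and discount factors remains $\Theta(\log^2(1/\delta))$ under their false alarm condition. Without that condition it is $\Theta(1/\delta)$, the size of a plain lookup table, whereas perfect sensing needs $\Theta(\delta^{-1/2})$. Finally, for $0<\epsilon<1$ and discount factor $\beta$, the index can be evaluated to within $\delta$ by $O(\log\frac1{1-\beta}+\log\log\frac1\delta)$ exact arithmetic operations and comparisons. The dependence on $\delta$ is optimal for every fixed channel.**

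***Index Terms*—Restless bandit; Whittle index; fixed point; lower bound; Farey fractions**

## I. INTRODUCTION

### A. Background

A user who can probe one of several Markov channels per slot faces a restless bandit problem. The standard heuristic probes the channel with the largest Whittle index [2], so this index must be stored or recomputed. Under perfect sensing it is known explicitly [3]. False alarms make the belief update nonlinear. We ask how large a formula for the index must then be, and how much work its evaluation takes.

### B. Related Works

Wang, Chen, Yu and Win [1] use fixed points of the belief updates to divide the belief space, assuming a bound on the false alarm probability. For positively correlated channels, their formula (21) is linear-fractional on some regions and interpolates linearly on the others. It comes with no error bound.

Meshram, Manjunath and Gopalan [4] study indexability under restrictions on the correlation and the discount factor. Liu, Weber and Zhang [5] weaken these restrictions and give an iterative approximation. They also point out that the linearization step of [1] is incorrect. Niño-Mora [6] verifies indexability conditions in several threshold regimes and tests the remaining one numerically. He notes that [1] uses only some compositions of the belief updates, and describes the others by Christoffel and Sturmian words. To our knowledge, none of these works bounds from below the size of a formula or the cost of evaluating the index.

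We borrow three ideas. The decomposition at the first acknowledgement appears in [6]. The use of Christoffel words and their palindromes to analyze an index is due to Dance and Silander [7], who treat Kalman filters and observe cusps in their index numerically. Our count over a tree of $2\times2$ matrix products is modelled on the counts of Markoff numbers [8] and simple geodesics [9].

### C. Our Work and Contributions

Table I summarizes the results. We locate the corners of the index on a tree of fixed points, estimate their sizes, and determine which ones an approximation must resolve. The published indexability theorems do not cover all the parameters we need, so we prove the required structure along the way.

**TABLE I. Positively correlated channels, discounted reward, error $\delta$, fixed degree**

| Setting | Result | Source |
|---|---|---|
| $\epsilon=0$ | exact closed form | [3] |
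| condition (2) | regions with interpolation | [1] |
| fixed channel, $0<\epsilon<1$ | $(C^*+o(1))\log^2(1/\delta)$ regions | Theorem 1 |
| worst case, $\epsilon=0$ | $\Theta(\delta^{-1/2})$ regions | Theorem 2 |
| worst case under (2), fixed $\epsilon\in(0,1)$ | $\Theta(\log^2(1/\delta))$ regions | Theorem 2 |
| worst case, fixed $\epsilon\in(0,1)$ | $\Theta(1/\delta)$ regions | Theorem 2 |
| fixed channel, $0<\epsilon<1$ | $\Theta(\log\log(1/\delta))$ operations | Theorem 3 |

## II. SYSTEM MODEL

The index of a channel depends on that channel alone, so we consider one Markov chain with states bad (0) and good (1). Throughout,
$$0<p_{01}<p_{11}<1,\qquad 0<\beta<1,$$
and $0<\epsilon<1$ unless we say otherwise. Put $p=p_{01}$, $q=1-p_{11}$, $\rho=1-p-q$ and $\gamma=1-\epsilon$.

Probing a good channel gives an acknowledgement (ACK) and a unit reward with probability $\gamma$. Every other probe fails. A belief $x$ moves to $p_{11}$ after an ACK. After an idle slot or a failed probe it moves, respectively, to
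$$\mathcal Tx=p+\rho x,\qquad \Gamma x=\mathcal T\Big(\frac{\epsilon x}{1-\gamma x}\Big).$$
With subsidy $\nu$, the value $V(x)$ is the larger of
$$V(x;0)=\nu+\beta V(\mathcal Tx),\qquad V(x;1)=\gamma x+\beta\big[\gamma xV(p_{11})+(1-\gamma x)V(\Gamma x)\big].\tag{1}$$
The Whittle index is $W(x)=\inf\{\nu:V(x;1)\le V(x;0)\}$. The false alarm condition of [1] is
$$\epsilon\le\theta:=\frac{pq}{(1-p)(1-q)}.\tag{2}$$
We assume (2) only where stated.

## III. PROBLEM FORMULATION

**Definition 1.** A *scheme of degree $d$* partitions $[p_{01},p_{11}]$ into intervals, called regions. To each it assigns a ratio of real polynomials of degree at most $d$. We write $K_d(\delta)$ for the least number of regions in a scheme that is everywhere within $\delta$ of $W$.

Regions and coefficients may depend arbitrarily on the channel, $\beta$ and $\delta$. In a family of regions indexed by an integer, each member counts separately. The formulas of [1] have degree one, that is, they are Möbius functions.

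**Definition 2.** A *program* performs the operations $+,-,\times,\div$ and comparisons on exact real numbers, at unit cost. Its cost is the largest number of operations used on a belief in $[p_{01},p_{11}]$.

## IV. TECHNICAL PRELIMINARY: WORDS AND RATIONAL FUNCTIONS

Identify a belief $x$ with the column vector $(1-x,x)$, and write $e_0,e_1$ for the beliefs $0,1$. A nonnegative vector $v$ has mass $\|v\|=v_0+v_1$ and belief $v_1/\|v\|$. For a matrix, $\|M\|$ is the largest column sum. Let
$$P=\begin{pmatrix}1-p&q\\p&1-q\end{pmatrix},\quad \Lambda=\begin{pmatrix}1&0\\0&\epsilon\end{pmatrix},\quad S=\begin{pmatrix}0&-q\\p&0\end{pmatrix},\quad M_0=P,\quad M_1=P\Lambda.$$

A binary word $u=u_1\cdots u_n$ lists actions, with 1 for a probe. Put $M_u=M_{u_n}\cdots M_{u_1}$. Then $\|M_ux\|$ is the probability that $u$ produces no ACK. Let $F_ux$ be the belief of $M_ux$, so that $F_0=\mathcal T$, $F_1=\Gamma$ and $F_{uu'}=F_{u'}\circ F_u$.

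We use three facts. First,
$$P\Lambda-\Lambda P=\gamma S,\qquad PSP=\rho S,\qquad \Lambda S\Lambda=\epsilon S.\tag{3}$$
Thus $P\Lambda v$ has a larger belief than $\Lambda Pv$, and $F_{01}<F_{10}$.

Second, $M_0$ and $M_1$ are positive, so the four entries of any nonempty product are comparable. With constants depending only on the channel,
$$\|M_{uu'}\|\asymp\|M_u\|\|M_{u'}\|,\qquad \|M_ux\|\asymp\|M_u\|,\qquad F_u'(x)=\frac{\det M_u}{\|M_ux\|^2}.\tag{4}$$

Third, in the coordinate $\log\frac{x}{1-x}$, the matrix $\Lambda$ acts by translation, and $P$ contracts by Birkhoff's factor $(1-\sqrt\theta)/(1+\sqrt\theta)$ [10]. Hence, for nonempty $u$,
$$|F_u([0,1])|\le(1-\sqrt\theta)^{|u|-1}\log(1/\theta).\tag{5}$$
The increasing map $F_u$ has a unique fixed point $\omega_u$, which attracts every belief. In particular, $\omega_0$ is the stationary belief and $\omega_1<\omega_0$.

All our lower bounds use the next lemma.

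**Lemma 1.** Let $E_1,E_2$ be intervals whose convex hull is at most $R$ times as long as either. Suppose a function equals a Möbius function $\Phi$ on $E_1$ and differs from $\Phi$ by at least $\eta$ throughout $E_2$. Then every rational approximation of degree at most $d$ has error at least $\frac12\eta(4R)^{-2d-2}$ on $E_1\cup E_2$.

*Proof.* Suppose the error is $\delta\le\eta/2$. Write the approximation minus $\Phi$ as $f/g$, with degrees at most $d+1$. Then $|f|\le\delta|g|$ on $E_1$ and $|f|\ge\eta|g|/2$ on $E_2$. By Chebyshev's growth bound, the suprema of such a polynomial on $E_1$ and $E_2$ differ by a factor of at most $C=(4R)^{d+1}$. Therefore
$$\tfrac\eta2\sup_{E_2}|g|\le C\sup_{E_1}|f|\le C^2\delta\sup_{E_2}|g|.\qquad\square$$

## V. SUMMARY OF MAIN RESULTS

For a reduced fraction $k/n\in(0,1)$, consider the evenly spaced probing pattern
$$u_t=\lfloor tk/n\rfloor-\lfloor(t-1)k/n\rfloor,\qquad 1\le t\le n.\tag{6}$$
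Let $\lambda_{k/n}$ be the spectral radius of $M_u$. For irrational $\alpha\in(0,1)$, Lemma 9 shows that
$$\chi(\alpha)=\lim_{k/n\to\alpha}\frac1n\log\frac1{\lambda_{k/n}}$$
exists. It is the decay rate of the probability of no ACK under even probing at frequency $\alpha$. Put
$$\xi(\alpha)=\chi(\alpha)+\log\frac1\beta,\qquad \zeta(\alpha)=\log\frac1\rho+\alpha\log\frac1\epsilon-2\chi(\alpha),$$
$$\Psi(\alpha)=\frac3{\pi^2}\left[\frac1{(\xi+\zeta)^2}+\frac2{(\xi+\zeta)(\xi+2\zeta)}\right].$$

**Theorem 1.** Fix $0<p_{01}<p_{11}<1$ and $\epsilon,\beta\in(0,1)$. Let $d\ge1$ be fixed or, more generally, $o(\log(1/\delta))$. As $\delta\to0$,
$$K_d(\delta)=(C^*+o(1))\log^2\frac1\delta,\qquad C^*=\int_0^1\Psi(\alpha)\,d\alpha\in(0,\infty).$$

Thus the best error with $K$ regions of fixed degree is $\exp(-(1+o(1))\sqrt{K/C^*})$. The proof also gives growth of order $\log^2(1/\delta)$ on $(\omega_1,\omega_{01})$, which ends strictly below $\omega_0$. Formula (21) of [1] has finitely many pieces there, so it is not exact for any $\epsilon>0$.

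**Theorem 2.** Fix $d\ge1$ and $\epsilon$. Take the supremum of $K_d(\delta)$ over $\beta\in(0,1)$ and over the following positively correlated channels. As $\delta\to0$, it is

1. $\Theta(\delta^{-1/2})$ over all such channels, if $\epsilon=0$;
2. $\Theta(\log^2(1/\delta))$ over those satisfying (2), if $0<\epsilon<1$;
3. $\Theta(1/\delta)$ over all such channels, if $0<\epsilon<1$.

The constants depend only on $d$ and $\epsilon$.

Every increasing function with values in $[0,1]$ has a lookup table of size $O(1/\delta)$. So if (2) is dropped, formulas of fixed degree gain only a constant factor over such a table in the worst case.

**Theorem 3.** For positively correlated channels, $\epsilon,\beta\in(0,1)$ and $\delta<1/10$, one program takes the parameters and a belief as inputs and computes $W$ to within $\delta$ at cost
$$O\Big(\log\frac1{1-\beta}+\log\log\frac1\delta\Big),$$
with an absolute constant. For each fixed such channel and $\beta$, every program of accuracy $\delta$ has cost $\Omega(\log\log(1/\delta))$, even if it uses arbitrary precomputed constants.

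## VI. FIXED POINT ANALYSIS

### A. A Tree of Fixed Points

Consider the binary tree whose nodes are pairs of words. The root is $(0,1)$. The node $(a,b)$ has left child $(ab,b)$ and right child $(a,ba)$.

If $ab$ has length $n$ and contains $k$ ones, the node has *length* $n$ and *slope* $k/n$. Its *slope interval* runs between the proportions of ones in $a$ and in $b$. This is the Stern–Brocot tree, and we use its standard properties [11]:

- Every reduced fraction in $(0,1)$ is the slope of exactly one node.
- $\{|a|,|b|\}=\{\bar k,n-\bar k\}$, where $\bar k$ is the inverse of $k$ modulo $n$.
- The word $ab$ is a cyclic shift of (6).

The *gap* and the *plateau* of the node are
$$J=(\omega_b,\omega_a),\qquad I=[\omega_{ab},\omega_{ba}].$$

**Lemma 2.** At every node the following hold.

1. $ab=01w$ and $ba=10w$, where $w$, $wa$ and $wb$ are palindromes. At the left and right children, $w$ becomes $wb$ and $wa$ respectively.
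2. $\omega_b<\omega_{ab}<\omega_{ba}<\omega_a$. Thus $J$ consists of the left child's gap, $I$, and the right child's gap.
3. $J\subset F_w([0,1])$.

*Proof.* (1) At the root $w$ is empty. Write a tilde for reversal. The induction hypothesis gives $wa=\tilde aw$ and $wb=\tilde bw$. Hence $wbb$, $wbab$, $waa$ and $waba$ are palindromes, as the children require.

(2) Assume inductively that $\omega_b<\omega_a$. Then $F_a\omega_b>\omega_b$, so $F_{ab}\omega_b>\omega_b$ and $\omega_{ab}>\omega_b$. Symmetrically, $\omega_{ba}<\omega_a$. The middle inequality follows from $F_{01w}<F_{10w}$.

(3) Since $wa^j=\tilde a^jw$, the limit $\omega_a$ of $F_{wa^j}x$ lies in $F_w([0,1])$. The same holds for $\omega_b$. □

### B. Itineraries

A *$z$-itinerary* of $x$ is an infinite word which, along the orbit of $x$ under $F_0,F_1$, uses 1 at beliefs above $z$ and 0 at beliefs below $z$. Either letter is allowed at $z$. Put $H_z=(F_{01}z,F_{10}z)$.

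**Lemma 3.** Let $z$ lie in the gap of $(a,b)$, and let $R=[F_bz,F_az]$.

1. Every $z$-itinerary of a point of $R$ starts with $a$ or $b$, according as its first letter is 0 or 1. This word returns the point to $R$. The itineraries of $z$ start with $ab$ or $ba$.
2. If $z$ lies in a child's gap, every point of $R$ reaches that child's interval $R$ after at most one such word.
3. If $z\in I$, then $(ab)^\infty$ is an itinerary of every point of $[F_bz,z]$, and $(ba)^\infty$ of every point of $[z,F_az]$.
4. Every itinerary of a point of $H_z$ starts with $w$.

*Proof.* We have $F_bz<z<F_az$ and $F_bz<F_{ab}z<F_{ba}z<F_az$. Moreover,
$$F_a[F_bz,z]=[F_{ba}z,F_az],\qquad F_b[z,F_az]=[F_bz,F_{ab}z].\tag{7}$$
This gives the return to $R$.

We prove the claims about initial words by induction from the root, where they are clear. Let $z$ lie in the left child's gap, so that $z<F_{ab}z$. By (7), the word $a$ ends strictly above $z$, and is therefore followed by $b$. This proves (1) for the child. Points of $R$ above $F_{ab}z$ follow $b$ into $[F_bz,F_{ab}z]$, which proves (2). Also $F_wH_z=(F_{ab}z,F_{ba}z)$ lies above $z$, so $w$ is followed by $b$, which proves (4). The right child is symmetric.

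For (3), use (7) with $F_{ab}z\le z\le F_{ba}z$. □

For $\omega_1<z<\omega_0$, the orbit of $p_{11}$ enters the root's interval $[\Gamma z,\mathcal Tz]$ after the word $1^m$, where $m$ is least with $\Gamma^mp_{11}\le\mathcal Tz$. We need to follow it further.

**Definition 3.** A node is *regular* if there are a word $r$ and a belief $y$ such that

- $F_rp_{11}=F_wy$;
- $y\in H_z$ for every $z$ in the closure of $J$;
- for every $z\in J$, some $z$-itinerary of $p_{11}$ starts with $r$.

**Lemma 4.** The children of a regular node are regular, with the same $y$ and with $rb$ (left) or $ra$ (right) in place of $r$. Under (2), the root is regular. In general, all but countably many $\alpha\in(0,1)$ lie in the slope interval of a regular node.

*Proof.* The first claim follows from the proof of Lemma 3(4). Condition (2) says that $\Gamma p_{11}\le\mathcal Tp$. It gives $\Gamma\mathcal Tz<\Gamma p_{11}<\mathcal T\Gamma z$ on $[\omega_1,\omega_0]$, so we can take $r=1$ and $y=\Gamma p_{11}$.

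Now let $\alpha$ be irrational. Its path in the tree turns both ways infinitely often. By Lemma 2 and (5), the gaps on this path have exactly one common point $z$, and different $\alpha$ give different $z$. Discard the countably many $z$ for which some $F_uz$ equals some $\Gamma^ip_{11}$.

Let $y_0=\Gamma^mp_{11}$ be the entry point into
$$[\Gamma z,\mathcal Tz]=\Gamma[z,\mathcal Tz]\ \cup\ H_z\ \cup\ \mathcal T[\Gamma z,z].$$
As long as $y_j\notin H_z$, let $y_{j+1}$ be its preimage in this decomposition.

Suppose this never stops. By Lemma 3(1)–(2), the resulting backward word has frequency of ones $\alpha$. Consider two such values of $z$ with the same $m$ and intersecting intervals $H_z$. They give the same backward word, because each step is decided by comparing $y_j$ with a common point of the two intervals. They therefore have the same $\alpha$. So for each $m$ these open intervals are pairwise disjoint, and this case occurs for only countably many $\alpha$.

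Otherwise some $y=y_j$ lies in $H_z$. The finitely many inequalities that determine the orbits from $p_{11}$ and from $y$ to $y_0$ are strict. They persist in a neighborhood of $z$, as does $y\in H_z$. Choose a node on the path whose closed gap lies in this neighborhood and which has $|w|\ge j$. By Lemma 3(4) it is regular, with $r=1^mw_{j+1}\cdots w_{|w|}$. □

## VII. THRESHOLD POLICY AND EXACT INDEX

### A. Reduction to the First ACK

For an infinite word $s=s_0s_1\cdots$, let $v^t=M_{s_0\cdots s_{t-1}}v$ and define the linear functionals
$$B_s(v)=\sum_{t\ge0}\beta^ts_tv^t_0,\qquad L_s(v)=\sum_{t\ge0}\beta^t\|v^{t+1}\|.$$
Up to the first ACK, they count discounted probes of a bad channel and discounted waiting time. For $\kappa>0$ put
$$c_s=B_s+\kappa L_s,\qquad U=\min_sc_s,\qquad G(v)=\kappa\|v\|+\beta U(Pv).$$
Then $U=\min(Q_0,Q_1)$, where $Q_0(v)=G(v)$ and $Q_1(v)=v_0+G(\Lambda v)$. Let $D=Q_1-Q_0$.

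**Lemma 5.** For $0\le\epsilon<1$, the equation
$$1/\nu=1/\gamma+G(e_1)\tag{8}$$
defines a decreasing homeomorphism from $\kappa\in(0,\infty)$ to $\nu\in(0,\gamma)$. Under it, $V(x;1)-V(x;0)=-\nu D(x)$.

*Proof.* The quantity $G(e_1)$ is continuous and strictly increasing in $\kappa$, and lies between $\kappa$ and $\kappa/(1-\beta)$. Substitute $V(x;i)=\nu(1+\kappa)/(1-\beta)-\nu Q_i(x)$ into (1). The passive equation holds identically, and the active one reduces to (8). The bounded solution of (1) is unique. □

### B. Threshold Policy

**Lemma 6.** For each $\kappa>0$ there is $z\in(0,1)$ such that $D>0$ on $[0,z)$ and $D<0$ on $(z,1]$. If $\omega_1<z<\omega_0$, then $|D(x)|\ge(1-\beta)|x-z|$ for $x$ near $z$.

*Proof.* Let $E$ be the optimal cost of starting with $10$ minus that of starting with $01$:
$$E(v)=v_0-\beta(Pv)_0-\kappa\gamma v_1+\beta\big[G(P\Lambda v)-G(\Lambda Pv)\big].$$
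The function $G$ is a minimum of nonnegative linear functionals. Let $g$ and $g'$ attain it at $P\Lambda v$ and $\Lambda Pv$ respectively. By (3), $g-g'$ is nonnegative at beliefs below that of $\Lambda Pv$, and nonpositive at beliefs above that of $P\Lambda v$. Hence
$$g(P\Lambda e_0)\ge g(\Lambda Pe_0)\ge g'(\Lambda Pe_0),\qquad g(P\Lambda e_1)\le g'(P\Lambda e_1)\le g'(\Lambda Pe_1).$$
So the Lipschitz function $E$ satisfies $\partial E/\partial v_0\ge1-\beta$ and $\partial E/\partial v_1\le-\kappa\gamma$ almost everywhere on each coordinate line. By homogeneity, both $E(x)/x$ and $E(x)/(1-x)$ strictly decrease.

Write $D^\pm=\max(\pm D,0)$. Since $U=Q_0-D^-=Q_1-D^+$,
$$D(x)=E(x)+\beta D^+(\mathcal Tx)-\beta(1-\gamma x)D^-(\Gamma x).\tag{9}$$
Put $\widehat D(x)=D^+(x)/x-D^-(x)/(1-x)$. Suppose $\widehat D$ is nonincreasing for the function $D$ on the right of (9). We show that it is strictly decreasing for the function on the left.

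The ratio $D^+(\mathcal Tx)/x$ is nonincreasing, because $\mathcal Tx/x$ is. The ratio $(1-\gamma x)D^-(\Gamma x)/(1-x)$ is nondecreasing, because
$$(1-\gamma x)(1-\Gamma x)=(1-p)(1-x)+q\epsilon x.$$
The two ratios are never both positive, since $\Gamma x<\mathcal Tx$. So $(0,1)$ splits into two intervals, one possibly empty. On the first, $D(x)/x$ strictly decreases, and on the second, $D(x)/(1-x)$ does. Either property makes $\widehat D$ strictly decreasing.

The same argument applies to finite horizons, with the horizon on the right of (9) shorter by one. At horizon one, $D(x)=1-x-\kappa\gamma x$. Induction and passage to the limit show that $\widehat D$ is nonincreasing, and (9) then makes it strictly decreasing. As $D(0)=1$ and $D(1)=-\gamma G(e_1)<0$, the threshold $z$ exists.

If $\Gamma z<z<\mathcal Tz$, then (9) gives $D=E$ near $z$. The last claim follows from $|E(x)|/x\ge(1-\beta)|1/x-1/z|$. □

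The optimal words are therefore exactly the $z$-itineraries.

### C. The Index

**Lemma 7.** Every $z\in(\omega_1,1)$ has $z$-itineraries $s$ and $s'$, starting with 1 and 0 respectively, such that
$$L_{s'}(z)-L_s(z)\ge\gamma(1-\beta\rho)z.\tag{10}$$
On a plateau one can take $s=(ba)^\infty$ and $s'=(ab)^\infty$.

*Proof.* For $z\ge\omega_0$, take $10^\infty$ and $0^\infty$. The difference is $\gamma z/(1-\beta)$.

Next let $z=\omega_{ba}$ and $\sigma=\sigma_1\sigma_2\cdots=(w01)^\infty$. As $w$ is a palindrome, $\sigma$ is the periodic past $\cdots(10w)(10w)$ of $z$, read backwards. So there are positive vectors $v^{(j)}$ with $v^{(0)}=z$ and $v^{(j-1)}=M_{\sigma_j}v^{(j)}$. Their beliefs lie on the periodic orbit of $z$, hence below $\omega_0$.

Let $k_j=\sigma_1+\dots+\sigma_j$, $\ t_j=\epsilon^{k_j}v_1^{(j)}$ and $\mathbf 1=(1,1)$. By (3),
$$\mathbf 1(\Lambda^{\sigma_j}P)\cdots(\Lambda^{\sigma_1}P)Sv^{(0)}=\rho^j\epsilon^{k_j}\,\mathbf 1Sv^{(j)}=\rho^{j+1}(t_j-t_{j+1}).$$
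The last step uses $\mathbf 1SPv=\rho((Pv)_1-v_1)$. These numbers are nonnegative, because $\mathbf 1Sv=pv_0-qv_1\ge0$ at beliefs below $\omega_0$. Therefore
$$L_{01\sigma}(z)-L_{10\sigma}(z)=\gamma z-\gamma\sum_{j\ge0}(\beta\rho)^{j+1}(t_j-t_{j+1})\ge\gamma(1-\beta\rho)z.$$

Here $01\sigma=(ab)^\infty$ and $10\sigma=ba(ab)^\infty$. With $\Delta=c_{(ba)^\infty}-c_{(ab)^\infty}$, we have for every $\kappa$
$$c_{ba(ab)^\infty}-c_{(ab)^\infty}=\Delta-\beta^n\Delta\circ M_{ba}.\tag{11}$$
Since $M_{ba}z=\lambda z$ with $0<\lambda<1$, the right side equals $(1-\beta^n\lambda)\Delta(z)$ at $z$. Comparing coefficients of $\kappa$ proves (10) at $\omega_{ba}$.

The proof at $\omega_{ab}$ is the same, with $\sigma=(w10)^\infty$ and
$$c_{(ba)^\infty}-c_{ab(ba)^\infty}=\Delta-\beta^n\Delta\circ M_{ab}.\tag{12}$$
Both sides of (10) are affine in $z$, so it holds on the whole plateau.

Any remaining $z$ lies in infinitely many gaps. Their plateaus converge to $z$, and their words $ba$ and $ab$ are prefixes of the itineraries of $z$. So (10) follows by continuity. □

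For a triple of infinite words $\tau=(s,s',s'')$, define the Möbius functions
$$\kappa_\tau(z)=\frac{B_s(z)-B_{s'}(z)}{L_{s'}(z)-L_s(z)},\qquad \Phi_\tau(z)=\Big[\frac1\gamma+\beta B_{s''}(p_{11})+\big(1+\beta L_{s''}(p_{11})\big)\kappa_\tau(z)\Big]^{-1}.\tag{13}$$
Call $\tau$ *valid at $z$* if $s,s'$ are as in Lemma 7 and $s''$ is a $z$-itinerary of $p_{11}$.

**Proposition 1.** The index $W$ is continuous and increasing, with $W(p_{11})=\gamma p_{11}$ and
$$\gamma z\le W(z)\le 2\gamma z/(1-\beta).$$
For $z\le\omega_1$, $W(z)=\gamma z$. For $\omega_1<z<1$, $W(z)=\Phi_\tau(z)$ whenever $\tau$ is valid at $z$. For all but countably many $z\in(\omega_1,\omega_0)$, also $W'(z)=\Phi_\tau'(z)$.

*Proof.* The threshold $z$ is the unique zero of $D$, so it depends continuously on $\nu\in(0,\gamma)$. It also determines $\nu$. Indeed, if $z\le\omega_1$, always probing is optimal on $[z,1]$. Then $V$ is affine there, and (1) gives $\nu=\gamma z$. If $z>\omega_1$, then $c_s(z)=c_{s'}(z)$, and (10) and (8) give $\kappa=\kappa_\tau(z)$ and $\nu=\Phi_\tau(z)$.

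Convexity of $V$ gives $V(x;1)-V(x;0)\ge\gamma x-\nu$ for every $\nu$. Equality holds when $\nu\ge\gamma p_{11}$, since idling is then optimal after the first slot. So $\nu\mapsto z$ is an increasing homeomorphism onto $(0,1)$, its inverse is $W$, and $W(z)\ge\gamma z$, with equality at $p_{11}$.

At the threshold, evaluating at $z$ the functional that is optimal at $\Lambda z$ gives
$$1-z=G(z)-G(\Lambda z)\le\gamma z(1+\kappa)/(1-\beta).$$
Since $W\le1/(1+\kappa)$, the upper bound follows for $z\le1/2$. For $z>1/2$, use $W\le\gamma$.

Finally, exclude the countably many $z$ of the form $\omega_u$ or $F_up_{11}$. The three itineraries are then unique. By the envelope theorem for a unique minimizer over a compact set, $Q_1$, $Q_0$ and $U(p_{11})$ are differentiable in $(x,\kappa)$ there, with the derivatives of $c_s$, $c_{s'}$ and $c_{s''}(p_{11})$. By (10), $\partial_\kappa D\ne0$. Implicit differentiation of $D=0$ and (8) completes the proof. □

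Write $\kappa(z)$ for the parameter whose threshold is $z$. As $D$ is $(1-\beta)^{-1}$-Lipschitz in $\kappa$, Lemma 6 shows that on each plateau, including one-sidedly at its ends,
$$|\kappa'|\ge(1-\beta)^2,\qquad W'\ge W^2|\kappa'|\ge(\gamma p)^2(1-\beta)^2.\tag{14}$$

## VIII. NUMBER OF REGIONS FOR A FIXED CHANNEL

In this section, constants may depend on the channel and $\beta$. Put $X=\log(1/\delta)$.

We first record a stability property of (13). The function $\Phi_\tau$ is a ratio of affine functions with bounded coefficients and numerator $L_{s'}-L_s$. Where $\tau$ is valid, the denominator is at least the numerator, and so is bounded below by (10). Changing a word after a prefix $u$ changes the coefficients by $O(\beta^{|u|}\|M_u\|)$. This gives:

**(S)** Let $\tau$ be valid at $z$. Let $\tau'$ arise by changing each word after a prefix $u$ with $\beta^{|u|}\|M_u\|\le\eta$, where $\eta$ is small. Then $\Phi_\tau-\Phi_{\tau'}$ and its first two derivatives are $O(\eta)$ on a neighborhood of $z$ of fixed size.

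### A. Regular Gaps

Fix a regular node, on which the constants in this subsection may also depend, and consider its subtree. A node is *deep* if its length exceeds a suitable constant. Each node has a *weight*
$$h=\beta^{|w|}\|M_w\|.$$
Both $h$ and $|J|$ decrease down the tree.

Each node has three *breakpoints*, which carry its weight. One is the *centre* $z^*=F_wy$, whose *span* is $|J|$. The other two are the ends of $I$. The span of each end is the length of the adjacent child's gap.

**Lemma 8.**

1. We have $|J|\asymp\det M_w/\|M_w\|^2$. The centre splits $I$ into two parts of length $\asymp|J|$, on which $W$ equals Möbius functions $\Phi_-$ and $\Phi_+$.
2. At a deep node, if the words of $\tau$ start with $ba$, $ab$ and $r$, then $W-\Phi_\tau$ is $O(h)$-Lipschitz on $J$.
3. Suppose $\min(|a|,|b|)$ exceeds a suitable constant. Take any breakpoint of the node, and $t\le c\cdot\mathrm{span}$. On one side of the breakpoint, $W$ equals a Möbius function $\Phi$ up to distance $t$. On the other side, $|W-\Phi|\ge cht$ at distances between $t/2$ and $t$. Here $c>0$ is a constant.

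*Proof.* (1) The ends of $I$ are the images under $F_w$ of $F_{01}\omega_{ab}$ and $F_{10}\omega_{ba}$. By regularity, $y$ lies between these two points, at distances bounded below. The estimates now follow from (4) and Lemma 2(3).

By Lemma 3(3), the triple $((ba)^\infty,(ab)^\infty,r(ba)^\infty)$ is valid on $I$ to the left of $z^*$. The triple $((ba)^\infty,(ab)^\infty,r(ab)^\infty)$ is valid to its right. These define $\Phi_-$ and $\Phi_+$.

(2) By (4), each $u\in\{ba,ab,r\}$ has $\beta^{|u|}\|M_u\|\asymp h$. Proposition 1 and (S) bound $|W'-\Phi_\tau'|$ by $O(h)$ outside a countable set. For a continuous function, this implies the Lipschitz bound.

(3) Consider first the centre. For $z\in I$,
$$\frac1{\Phi_+(z)}-\frac1{\Phi_-(z)}=\beta^{1+|r|}\|M_rp_{11}\|\,\big(L_{(ab)^\infty}-L_{(ba)^\infty}\big)(z^*)\,\big(\kappa(z)-\kappa(z^*)\big).$$
By (10) and (14), the absolute value is at least a constant times $h|z-z^*|$. Both functions are bounded below on $I$, by (S) and $W\ge\gamma p$. This proves the claim for the centre.

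At the right end $z^+=\omega_{ba}$, let $\widetilde\Phi$ be given by the triple $(ba(ab)^\infty,(ab)^\infty,r(ab)^\infty)$. Let $\lambda>\mu>0$ be the eigenvalues of $M_{ba}$. At $\kappa=\kappa(z^+)$, the functional $\Delta$ vanishes on the eigenvector $z^+$, so $\Delta\circ M_{ba}=\mu\Delta$.

By (11), changing to the new triple multiplies the $x$-derivative of the cost difference by $1-\beta^n\mu$. It multiplies the $\kappa$-derivative by $1-\beta^n\lambda$. Thus $\widetilde\Phi(z^+)=\Phi_+(z^+)$ and
$$\frac{\widetilde\Phi'(z^+)}{\Phi_+'(z^+)}=\frac{1-\beta^n\mu}{1-\beta^n\lambda}.$$
Now $\beta^n\lambda\asymp h$, and $\mu/\lambda\asymp|J|$ is small. By (14), $(\widetilde\Phi-\Phi_+)'\ge c_1h$ at $z^+$ for a constant $c_1>0$. By (S), this persists on $J$ with $c_1/2$.

The words defining $\widetilde\Phi$ start with $baa$, $aba$ and $ra$, so part (2) applies at the right child. It shows that $W-\widetilde\Phi$ is $O(\beta^{|a|}h)$-Lipschitz on that child's gap. For large $|a|$, this constant is below $c_1h/4$, and the claim follows.

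The left end is symmetric. Use (12) and the triple $((ba)^\infty,ab(ba)^\infty,r(ba)^\infty)$. □

Let $N(\delta)$ be the number of breakpoints in the subtree with $\text{weight}\times\text{span}>\delta$. The next proposition shows that these are the ones a scheme must resolve.

**Proposition 2.** For small $\delta$, the least number $K$ of regions of degree $d$ giving error $\delta$ on a regular gap satisfies
$$N(C^d\delta)-O(X)\le K\le N(\delta/C)+1$$
for a constant $C$.

*Proof.* *Upper bound.* Write $N(\eta)=N_1+N_2$, where $N_1$ counts centres and $N_2$ counts ends. The $N_1$ nodes with $h|J|>\eta$ form a finite rooted subtree. Use two exact regions on each of their plateaus.

What remains are gaps $J'$ of children outside this subtree. Let $h'$ be the child's weight and $h$ its parent's. There are two cases.

- If $h|J'|\le\eta$, extend the adjacent formula of the parent over $J'$. By Lemma 8(2), the error is $O(\eta)$.
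- If $h|J'|>\eta$, make $J'$ a new region with the child's formula $\Phi_+$. The error is $O(h'|J'|)=O(\eta)$.

Each new region corresponds to an end counted by $N_2$. So does each of the $N_1-1$ edges inside the subtree. The total is therefore at most $2N_1+N_2-(N_1-1)=N(\eta)+1$. Take $\eta=\delta/C$.

*Lower bound.* Counted nodes have $n=O(X)$, since $h\le\beta^{n-2}$. As $\{|a|,|b|\}=\{\bar k,n-\bar k\}$, only $O(X)$ of them fail the hypothesis of Lemma 8(3). Discard these.

Around each remaining breakpoint counted by $N(C^d\delta)$, take the open interval of radius $t=C_1^d\delta/h$. Choose $C_1$ large, and then $C$ much larger. The radius is then a small fraction of the span. By Lemmas 1 and 8(3), each interval contains a boundary between regions.

It remains to show that the intervals are disjoint. By Lemma 8(1), each breakpoint is at distance at least $3t$ from the other breakpoints of its node and from both ends of its gap. This separates intervals whose nodes have disjoint gaps. For any other pair, one breakpoint belongs to the other's node or to an ancestor. Its weight is then no smaller, so its radius is no larger, and the same distance bound separates the intervals. □

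**Lemma 9.** The limit $\chi(\alpha)$ exists for every irrational $\alpha$. If the fixed regular node has slope interval $\mathcal S$, then
$$N(\delta)=\Big(\int_{\mathcal S}\Psi+o(1)\Big)X^2.$$

*Proof.* By (4), $-\log\|M_u\|$ is additive under concatenation up to a bounded error. Take any node $(a,b)$ of the full tree with $|a|,|b|\ge m$. The word of a descendant of length $n$ consists of at most $n/m$ copies of $a$ and $b$. Hence $n^{-1}\log(1/\lambda_{k/n})$ is within $O(1/m)$ of an affine function of $k/n$ on that node's slope interval.

Every irrational lies inside such an interval for every $m$. So $\chi$ exists, and is within $O(1/m)$ of the same affine function. Also $\chi$ is bounded, $\xi\ge\log(1/\beta)$, and $\zeta\ge0$ by (4) and (5). Thus $\Psi$ is bounded above and below by positive constants.

On such a slope interval, evaluate $\xi$ and $\zeta$ at $k/n$ using this affine approximation. Since $\det M_w=\rho^{n-2}\epsilon^{k-1}$, Lemma 8(1) gives
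$$\log(1/h)=n\big(\xi+O(1/m)\big),\qquad \log(1/|J|)=n\big(\zeta+O(1/m)\big).$$
The children have lengths $n+\bar k$ and $2n-\bar k$, and slopes within $1/n$ of $k/n$. Put $t=\bar k/n$. Up to relative errors $O(1/m)+o(1)$, the three breakpoints are counted when, respectively,
$$n(\xi+\zeta)<X,\qquad n(\xi+\zeta+t\zeta)<X,\qquad n(\xi+\zeta+(1-t)\zeta)<X.$$

We use a standard consequence of Weil's bound for Kloosterman sums [12]. For fixed intervals $E,E'\subset[0,1]$, the number of reduced fractions with $n\le Y$, $k/n\in E$ and $\bar k/n\in E'$ is $(3/\pi^2)|E||E'|Y^2+o(Y^2)$. Riemann sums now give $X^2$ times the integral in $\alpha$ of
$$\frac3{\pi^2}\left[\frac1{(\xi+\zeta)^2}+2\int_0^1\frac{dt}{(\xi+\zeta+t\zeta)^2}\right]=\Psi,$$
with relative error $O(1/m)+o(1)$.

For any $\eta>0$, finitely many of these slope intervals, with disjoint interiors, cover all of $\mathcal S$ except length $\eta$. The remaining slopes contribute $O(\eta X^2)+o(X^2)$, because $n=O(X)$. Let $X\to\infty$, then $\eta\to0$, and then $m\to\infty$. □

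### B. The Remaining Gaps

**Lemma 10.** Any fixed gap with slope interval $\mathcal S$ needs at most $C|\mathcal S|X^2+O(X)$ regions of degree one, where $C$ does not depend on the gap. Any fixed plateau needs $O(X)$.

*Proof.* For each $z$, choose one itinerary of $p_{11}$, taking an eventually periodic one on plateaus. Let $k_t(z)$ be the number of ones among its first $t$ letters.

We claim that $k_t(z)\ge k_t(z')$ for $z<z'$. Suppose this holds up to time $t$, with equality at $t$. Then the prefix for $z'$ arises from that for $z$ by replacing factors $10$ with $01$. It therefore ends at a belief that is no larger. If the itinerary for $z'$ probes next, so does that for $z$. The claim follows by induction.

At an end of a gap or plateau, $k_t=\alpha t+O(1)$, where $\alpha$ is the corresponding slope. By monotonicity, the first $\ell$ letters change at most $|\mathcal S|\ell^2+O(\ell)$ times across the interval, where $|\mathcal S|$ is read as zero for a plateau.

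Cut at these changes, and at the ends of the plateaus of nodes of length at most $\ell$. This gives at most $3|\mathcal S|\ell^2+O(\ell)$ pieces. By Lemma 3, valid triples can be chosen on each piece with the first $\ell$ letters of all three words fixed. By (S), one formula per piece has error $O(\beta^\ell)$. Take $\ell=O(X)$. □

*Proof of Theorem 1.* On $[p,\omega_1]$, one region suffices. On $[\omega_0,p_{11}]$, the triple $(10^\infty,0^\infty,1^m0^\infty)$ is valid, with $m$ bounded and monotone in $z$. So finitely many regions suffice there.

Cut $(\omega_1,\omega_0)$ into the gaps at a fixed depth of the tree and the finitely many plateaus above that depth. Apply Proposition 2 and Lemma 9 to the regular gaps, noting that $\log C^d=o(X)$. Apply Lemma 10 to the rest. By Lemma 4, the total length of the slope intervals of irregular nodes tends to zero with the depth. The theorem follows. □

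## IX. WORST-CASE CHANNELS AND COMPUTATION

### A. Proof of Theorem 2(3)

The upper bound holds because $W$ is increasing with values in $[0,1]$.

For the lower bound, let $N$ be large, $p=N^{-2}$ and $x_i=1-(1-p)^i$. We examine the plateaus of slope $1/n$, for $N\le n\le2N$, as $(q,\beta)\to(0,1)$. Their words are $s=(10^{n-1})^\infty$ and $s'=0s$.

At $q=0$ we have $1-F_{ba}z=(1-x_n)(1-z)/(1-\gamma z)$ and $\mathcal T\circ F_{ab}=F_{ba}\circ\mathcal T$. So the open condition $F_{ab}z<z<F_{ba}z$ defines the interval
$$I_n=\{z:\ z<x_n/\gamma<\mathcal Tz\}.$$
These intervals have length $\asymp p$, and consecutive ones are $O(p)$ apart.

The series $B$ and $L$ for $s$, $s'$ and $1^\infty$ converge at $(q,\beta)=(0,1)$ and are continuous there, since the matrices of their periods have spectral radius below one. By (10), $\kappa(z)$ converges too.

In the limit, write $c_s(x)=c_s(0)-gx$. A probe at belief 0 surely fails, so $c_s(0)=1+n\kappa+c_s(x_n)$. Indifference at $z$ gives $c_s(z)=\kappa+c_s(\mathcal Tz)$. Thus $gx_n=1+n\kappa$ and $\kappa=gp(1-z)$, whence
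$$\frac1\kappa=\frac{x_n}{p(1-z)}-n=\sum_{i<n}\frac{z-x_i}{1-z}=:f_n(z).$$
Also $G(e_1)\to\kappa/\gamma$. Indeed, $G(e_1)\ge\kappa/(1-\beta\epsilon)$ always, and the word $1^\infty$ attains this bound in the limit. By (8),
$$W\longrightarrow\Phi_n:=\frac{\gamma f_n}{1+f_n}$$
uniformly on the middle half of $I_n$.

On $I_{n+1}$ we have $0\le f_n\le f_{n+1}=O(1)$ and
$$f_{n+1}-f_n\ge z-x_n\ge\epsilon x_n/\gamma-p\ge c/N.$$
Hence $\Phi_{n+1}-\Phi_n\ge c'/N$ there.

Let $\delta=c''/N$, with $c''$ small in terms of $d$ and $\epsilon$. Choose $q>0$ and $\beta<1$ so that $W$ is within $\delta$ of its limit on all these middle halves. By Lemma 1, no region of a scheme of accuracy $\delta$ contains two consecutive middle halves. So $K_d(\delta)=\Omega(N)=\Omega(1/\delta)$. □

### B. Proof of Theorem 2(2)

Since $\theta$ can be arbitrarily close to one, some channel satisfies (2), and Theorem 1 gives the lower bound.

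For the upper bound, constants now depend only on $\epsilon$. If $\rho\le\delta$, a constant formula suffices, because $\gamma p\le W\le\gamma p_{11}$. Otherwise (2) gives $pq\ge\epsilon\rho\ge\epsilon\delta$.

On $(\omega_1,\omega_0)$, outside a countable set,
$$W'=W^2\big(1+\beta L_{s''}(p_{11})\big)|\kappa'|.$$
We bound the factors uniformly in $\beta$.

- Every probe succeeds with probability at least $\gamma p$. Hence $U(z)\le(1+\kappa)/(\gamma p)$, and so $WU(z)\le1/(\gamma p)$.
- The affine functions $c_s$ and $c_{s'}$ are nonnegative on $[0,1]$ and equal $U(z)$ at $z$. Their slopes are therefore at most $U(z)/(pq)$ in absolute value. By (10), $|\kappa'|\le2U(z)/(\gamma p^3q)$.
- A run of $j$ zeros in $s''$ requires $\mathcal T^j0\le z$. Hence $j\le j_z:=p^{-1}\log\frac1{\omega_0-z}$, and $L_{s''}(p_{11})\le(1+j_z)/(\gamma p)$.

Together these give $W'(z)=O\big(\delta^{-6}(1+\log\frac1{\omega_0-z})\big)$. So $W$ varies by $O(\delta^{-6}|J|^{1/2})$ on any gap $J$. By (5) and $\theta\ge\epsilon$, this is below $\delta$ at all nodes of length greater than some $\ell=O(\log(1/\delta))$.

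All nodes are regular by Lemma 4. Use two exact regions on the plateau of each node of length at most $\ell$, and a constant on each remaining gap. The two outer intervals need one region each, since $\Gamma p_{11}\le\mathcal Tp<\omega_0$. The total is $O(\ell^2)$. □

### C. Proof of Theorem 2(1)

For $\epsilon=0$, the channel is indexable with optimal threshold policies [3]. We first rewrite its index. Let $x_i=\mathcal T^i0$, so that $x_{i+1}-x_i=p\rho^i$. Let $p\le z<\omega_0$ be the threshold and put $g=1+G(e_0)$. Then $Q_1(x)=(1-x)g$, and indifference gives
$$\kappa/g=(1-\beta\rho)(1-z)-\beta q,\qquad G(e_1)=\kappa+\beta qg=(1-\beta\rho)(1-z)g.$$
Optimizing the waiting time after a failure gives
$$\frac1g=\sup_{n\ge1}\Big\{1-\beta^n(1-x_n)-\frac\kappa g\sum_{i<n}\beta^i\Big\}=(1-\beta\rho)\sup_{n\ge1}\sum_{i<n}\beta^i(z-x_i).$$
By (8),
$$f:=\frac W{1-W}=\frac{Y(z)}{1-z},\qquad Y(z)=\sum_{i\ge0}\beta^i(z-x_i)^+.\tag{15}$$

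*Lower bound.* Take $p=q=N^{-2}$ and $\beta=1-1/N$. For $N\le n\le2N$ we have $\beta^n\asymp1$, $x_n=O(1/N)$, $x_{n+1}-x_n\asymp N^{-2}$ and $Y(x_{n+1})=O(1)$. The Möbius function equal to $W$ on $[x_{n-1},x_n]$ therefore differs from $W$ by $\Omega(N^{-2})$ on the right half of $[x_n,x_{n+1}]$. By Lemma 1, error $cN^{-2}$ requires $\Omega(N)$ regions.

*Upper bound.* For $z\ge x_m$, let $Y_m$ be the affine function formed by the terms $i\le m$ of $Y$. Then
$$Y_m\ge\beta^mp\sum_{i<m}(i+1)\rho^i\ge\beta^mp\,m^2\rho^{m/2}/8.$$
On $[x_m,x_{m+l}]$ we have $0\le Y-Y_m\le l(l-1)\beta^mp\rho^m$. So replacing $Y$ by $Y_m$ in (15) changes $W$ there by at most
$$8\,l(l-1)\,m^{-2}\rho^{m/2}\min(f,1/f).$$
The block $[x_{2^j},x_{2^{j+1}}]$ thus needs $O(1+\sqrt{c_j/\delta})$ regions, where $c_j$ is $\rho^{2^{j-1}}$ times the maximum of $\min(f,1/f)$ on the block.

The ratio $Y(z)/z$ is nondecreasing, and $x_{2m}/x_m=1+\rho^m$. So $f$ grows by a factor of at least $3/2$ across each block with $\rho^{2^j}\ge1/2$. After these blocks, $\rho^{2^j}$ is squared at each step. Hence $\sum_j\sqrt{c_j}=O(1)$.

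Only $O(\log(1/\delta))$ blocks need this treatment. Where $f\le\delta$ or $f\ge1/\delta$, a constant suffices. Once $\rho^{m/2}\le\delta/32$, the function $Y_m$ suffices on all of $[x_m,\omega_0)$, because there $m(1-\rho)\ge1/2$ and
$$Y-Y_m\le\beta^mp\rho^m(1-\rho)^{-2}\le4m^2\beta^mp\rho^m.$$
On $[\omega_0,p_{11}]$ the index is a single Möbius function [3]. The total is $O(\delta^{-1/2})$. □

### D. Proof of Theorem 3

*Upper bound.* If $\Gamma z\ge z$, output $\gamma z$. If $\gamma z\le\delta(1-\beta)/2$, output 0. Both are justified by Proposition 1.

Otherwise the denominator of $\kappa_\tau$ in (13) is at least $\delta(1-\beta)^2/2$, by (10). Truncating the words of a valid triple after at least $N$ letters then gives error at most $\beta^N(\delta(1-\beta))^{-O(1)}$. So it suffices to take
$$N=O\Big(\frac1{1-\beta}\log\frac1{\delta(1-\beta)}\Big).$$
A suitable power of two is found by repeatedly squaring $\beta$. We show how to obtain the three prefixes in $O(\log N)$ operations.

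Store a word $u$ as $|u|$, $\beta^{|u|}$, $M_u$ and the partial sums of $B$ and $L$. Concatenation then costs $O(1)$. The first power $u^m$ at which a monotone test changes can be found by doubling and bisection, at cost $O(\log(m+2))$.

If $\mathcal Tz\le z$, the triple is $(10^\infty,0^\infty,1^m0^\infty)$, and one such search finds $\min(m,N)$. Otherwise, find in the same way the word $r=1^m$ that takes $p_{11}$ into $[\Gamma z,\mathcal Tz]$. If $m>N$, use $1^N$ as the third prefix and omit the updates of $r$ below.

Now descend the tree along the gaps that contain $z$. Stop on reaching a plateau containing $z$, or when $\max(|a|,|b|)\ge N$. A run of $m$ left moves takes $(a,b)$ to $(ab^m,b)$. It is found by one search, because $F_{ab^i}z$ decreases in $i$.

After the run, append to $r$ the least power $b^i$ that brings $F_rp_{11}$ into the new interval $R$. By Lemma 3, this continues an itinerary and $i\le m$. Right runs are symmetric.

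At the start of each run, the repeated word is at least as long as the other one. So a run of $m$ moves multiplies $|ab|$ by at least $1+m/2$. The costs of all runs therefore sum to $O(\log N)$.

If the descent ends on a plateau, Lemma 3(3) and repeated squaring give the prefixes. Otherwise $ba$ and $ab$ are already long enough. If $|a|\ge N$, append $b$ to $r$ while the belief exceeds $z$, at most $N$ times, and append $a$ if this ends earlier. This takes one more search. The case $|b|\ge N$ is symmetric.

*Lower bound.* Fix the channel and $\beta$, and put $X=\log(1/\delta)$. A program of cost $t$ has at most $3^t$ execution paths. Along each, all tests and the output are rational functions of $z$ of degree at most $2^t$. The program thus defines a scheme of degree $2^t$ with $2^{O(t)}$ regions.

If $2^t\le\sqrt X$, Theorem 1 with $d=\lceil\sqrt X\rceil$ gives $2^{O(t)}\ge cX^2$. Otherwise $2^t>\sqrt X$. In both cases $t=\Omega(\log X)$. □

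## X. CONCLUSION

For a positively correlated channel with false alarms and discounted reward, the fixed point method of [1] attains the asymptotically least number of regions once it is continued through the whole Stern–Brocot tree and pruned. Formulas of higher fixed degree do not improve even the leading constant. The worst-case count is polylogarithmic under the false alarm condition of [1], and has the order of a lookup table when that condition is dropped.

These bounds concern the error in the index. They do not measure the throughput lost by a policy that uses an approximate index. We also leave open whether the term $\log\frac1{1-\beta}$ in Theorem 3 is necessary.
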